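\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\Real}{\operatorname{Re}}

\title{MIACE and Monotone Tracking with an Uncertain Delay:\\
A Sharp Square-Root Law for Linear Error Feedback\\
and Exact Attainment by Hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known cascade of stable real lags is followed by a pure delay that is
known only to lie in $[L-\varepsilon,L]$. One controller must keep the step
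response monotone for all these delays. Over all linear time-invariant
error-feedback controllers, with any order, internal delays allowed and no
command limit, the least absolute error area is
$L+(1+o(1))\sqrt{\pi\varepsilon L/3}$ as $\varepsilon/L\to0$. The
square-root order of the excess holds with absolute constants for all
$0<\varepsilon\le L$. All asymptotically optimal responses have the same
limiting shape, a square-root rise of finite duration. The constant comes
from a new sharp inequality for autoconvolutions. If only overshoot is
forbidden, an excess $O(\varepsilon)$ suffices. For the MIACE criterion,
which combines the error and centered-command areas, a linear controller
attaining the nominal lower bound at delay $L$ stays monotone only on an
interval that is exponentially short in $L$. For a first-order plant we
find the asymptotically exact length of this interval as the weight
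approaches its attainment threshold. Nonlinear feedback removes both
limits. An internal-model controller with one hysteresis element makes the
excess error area arbitrarily small. If the MIACE bound is attainable at
delay $L$, another tuning of the same controller is monotone and exactly
minimax over all delays in $[0,L]$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A regulator for a delayed plant has to act before it can see the effect of
its action. A predictor deals with this by comparing the measured output
with a delayed model output. If the two delays differ, the comparison
produces a short false error when the output begins to move. The controller
reacts, and its reaction reaches the output one delay later. We call this
an \emph{echo}. An echo need not threaten stability. However, it moves the
output first one way and then back, so it can destroy monotonicity. This
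paper determines the cost of preventing that.

\citet{Tomov2026} studies monotone tracking through the Module of Integral
Absolute Complex Error (MIACE), a weighted Euclidean norm of the absolute
error area and the absolute area of the centered command. For a cascade of
lags with a known delay, he proves a lower bound on MIACE and shows that
every response attaining it is monotone. An internal-model controller
attains the bound whenever any ordinary command does. For an incorrect
delay he gives a small-gain estimate of stability and cost. Preservation of
the response shape and robust optimality are left open.

With a known delay $L$, a monotone response can have an error area
arbitrarily close to $L$. Suppose instead that the delay may be any number
in $[L-\varepsilon,L]$. We prove that the least error area under linear
time-invariant error feedback is then
\[
 L+(1+o(1))\sqrt{\frac{\pi\varepsilon L}{3}},\qquad \varepsilon/L\to0 .
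\]
The formula is the same for every cascade. At an uncertainty of $1\%$ of the
delay, its leading correction is about $10\%$ of the delay. This loss is due
to monotonicity itself, since overshoot alone can be prevented at a cost
$O(\varepsilon)$.

The mechanism is as follows. A rise of duration $h$ creates an echo of
height about $\varepsilon/h$. To cover the backward part of the echo, the
response must hold back this much of the step for a full delay. The excess
area is therefore about $h+\varepsilon L/h$. The exact constant depends on
the shape of the rise, because the echo is the convolution square of its
slope. We solve the resulting extremal problem. Its unique solution is a
truncated $t^{-1/2}$ density, and so the optimal output rises like
$\sqrt t$.

The same analysis measures how robustly linear feedback can attain the
MIACE bound. For every cascade and weight, the tolerable uncertainty is
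exponentially small in the delay. For a first-order plant we obtain its
sharp asymptotic value near the attainment threshold. We then show that a
single hysteresis element in the internal-model loop suppresses the echo
completely. This solves the minimax MIACE problem whenever the nominal bound
is attainable at the longest delay.

The sensitivity of dead-time compensators to delay mismatch is classical
\citep{Palmor1980}. Internal model control \citep{GarciaMorari1982} leads to
filter designs for robust frequency-domain performance \citep{Laughlin1987},
and \citet{KarafyllisKrstic2013} give stability margins for predictor
feedback with time-varying delay errors. \citet{GrimholtSkogestad2018}
compare Smith predictors and PID controllers numerically at equal
robustness. These works do not impose monotonicity. For known rational
plants, monotone synthesis and its limits are treated by \citet{Darbha2003}
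and \citet{Taghavian2025}. \citet{Gulgonul2026} studies the fastest monotone
PI tuning for a known delayed lag. We know of no earlier sharp performance
limit for monotone tracking with an uncertain delay.

The $t^{-1/2}$ density has a history in additive number theory.
\citet{SchinzelSchmidt2002} suggested that it minimizes the supremum of the
autoconvolution among densities on a given interval, and
\citet{MatolcsiVinuesa2010} disproved this. Our inequality concerns the
variation of the autoconvolution and the mean of the density, and for that
problem the same function is extremal. The hysteresis element is the
classical play operator \citep{KrasnoselskiiPokrovskii1989}. Its use here
resembles the dead zones of adaptive control \citep{PetersonNarendra1982}.
That a nonlinear element can overcome a time-domain limit of linear feedback
is known from reset control \citep{Beker2001}.

\section{Plant, controller class, and the echo identity}
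\label{sec:problem}

Table~\ref{tab:notation} lists the symbols used in several sections. Signals
vanish at negative times unless stated otherwise.

\begin{table}[htbp]
\centering\small
\caption{Main notation.}
\label{tab:notation}
\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
Symbol & Meaning\\
\midrule
$H,\mu$ & Known lag cascade and the sum of its time constants.\\
$\delta,L,\varepsilon$ & Actual delay, longest delay, and length of the uncertainty interval.\\
$y,e,w,v$ & Output, error, command, and centered command $w-1$.\\
$A_e,A_u,\Mcal_\alpha$ & Absolute areas of $e$ and $v$, and MIACE with weight $\alpha>0$.\\
$Q_\delta,q_\delta,z_\delta$ & Closed loop without its final delay, its impulse response, and its step error.\\
$m$ & Excess error area $A_e-L$.\\
$\Vcal(f)$ & Half the total variation of $f$ on the whole real line.\\
\bottomrule
\end{tabularx}
\end{table}

We normalize the gain and measure time in units of the slowest lag. The
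plant is
\begin{equation}
 P_\delta(p)=H(p)\ee^{-\delta p},\qquad
 H(p)=\prod_{j=1}^N\frac1{1+\sigma_jp},\qquad
 \delta\in[L-\varepsilon,L],
 \label{eq:plant}
\end{equation}
where $0<\sigma_j\le\sigma_1=1$ and $0<\varepsilon\le L$. Put
$\mu=\sum_j\sigma_j$. For a unit step from rest, let $e=1-y$, $v=w-1$, and
\[
 A_e=\int_0^\infty|e|\dd t,\qquad A_u=\int_0^\infty|v|\dd t,\qquad
 \Mcal_\alpha=\sqrt{A_e^2+\alpha A_u^2}.
\]
We use the following results of \citet{Tomov2026}. A settling response with
finite areas and an ordinary (nonimpulsive) command satisfies
\begin{equation}
 \int_0^\infty(e+v)\dd t=\mu+\delta,\qquad
 \Mcal_\alpha\ge\Mcal^\star_\alpha(\delta)
 :=(\mu+\delta)\sqrt{\frac\alpha{1+\alpha}} .
 \label{eq:nominal}
\end{equation}
Equality holds exactly when $e,v\ge0$ almost everywhere and
$A_e=\alpha A_u$. It can be achieved if and only if $\alpha>\mu+\delta-1$.

A \emph{linear controller} is a law $w=Ce$ with a causal transfer function
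$C$, defined on some right half-plane, for which the loop is well posed. It
need not be rational. The transfer function from the reference to the
undelayed output $Hw$ is
\begin{equation}
 Q_\delta=\frac{CH}{1+CH\ee^{-\delta p}} .
 \label{eq:Q}
\end{equation}
Write $q_\delta$ for its impulse response and
$z_\delta(t)=1-q_\delta([0,t])=e(t+\delta)$ for $t\ge0$. The output is
nondecreasing from zero to one exactly when $q_\delta$ is a probability
measure. The controller is \emph{monotone on} $[L-\varepsilon,L]$ if this
holds for every delay in the interval. It is \emph{stabilizing} if, for every
such delay, the impulse responses of $1$, $C$, $P_\delta$ and $CP_\delta$,
each divided by $1+CP_\delta$, are measures with a finite exponential moment.
Our lower bounds do not use this last property.

For an integrable function $f$ of bounded variation, put
$\Vcal(f)=\frac12\|f'\|_\tv$, where a jump at the origin is counted. The
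positive and negative parts of $f'$ both have mass $\Vcal(f)$. Also
$|f|\le\Vcal(f)$ almost everywhere, and
$\Vcal(\nu*f)\le\|\nu\|_\tv\Vcal(f)$ for any finite measure $\nu$. Let
$u_\eta$ be the uniform density on $[0,\eta)$.

\begin{lemma}[Echo identity]
\label{lem:echo}
Let a linear controller be monotone on $[L-\varepsilon,L]$. Write $q=q_L$
and $z=z_L$, and suppose that the mean $m=\int z$ of $q$ is finite. For
$0<\eta\le\varepsilon$ put
\[
 \ell=L-\eta,\qquad \theta=q([\ell,\infty)),\qquad f=q*q_\ell*u_\eta .
\]
Then
\begin{equation}
 \boxed{z_\ell(t)=z(t)+\eta f(t-\ell).}
 \label{eq:echo}
\end{equation}
In particular $q_\ell=q$ on $[0,\ell)$, and $A_e=L+m$ for every delay in the
interval. Moreover,
\begin{equation}
 \|q-q_\ell\|_\tv\le2\theta,\qquad \eta\Vcal(f)\le\theta,\qquad
 \theta\ge\frac{\eta}{4m+3\eta}.
 \label{eq:reserve}
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{eq:Q} gives
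$Q_L-Q_\ell=(\ee^{-\ell p}-\ee^{-Lp})Q_LQ_\ell$. In the time domain,
$q-q_\ell=\eta f'(\cdot-\ell)$, and integration proves \eqref{eq:echo}. A
second integration shows that $q_\ell$ has mean $m+\eta$. Hence
$A_e=\ell+m+\eta=L+m$.

The two probability measures agree on $[0,\ell)$, so each has mass $\theta$
on $[\ell,\infty)$. The positive part of $q-q_\ell$ therefore has mass at
most $\theta$. This proves the first two inequalities. Finally, $f$ is a
probability density on $[0,\infty)$ bounded by $\theta/\eta$. Its mean
$2m+3\eta/2$ is thus at least $\eta/(2\theta)$.
\end{proof}

The number $\theta$ is the part of the step that is held back until the echo
arrives. The last inequality in \eqref{eq:reserve} gives the correct order
of the loss. To obtain the constant, we must also use the fact that $f$ is
almost a convolution square.

\section{A sharp inequality for autoconvolutions}
\label{sec:auto}

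Put $t_*=\pi/4$ and consider the probability density
\[
 q_*(t)=\frac1{\sqrt{\pi t}}\,\mathbf 1_{(0,t_*)}(t).
\]
Its mean is $\pi/12$. The function $q_**q_*$ equals one on $(0,t_*]$ and
decreases as $(2/\pi)\arcsin(2t_*/t-1)$ on $[t_*,2t_*]$. Thus
$\Vcal(q_**q_*)=1$. We shall need its optimality for a truncated mean, so
that the delayed part of a response can be counted separately.

\begin{theorem}[Mean and variation of an autoconvolution]
\label{thm:auto}
Let $q$ be a probability measure on $[0,\infty)$ such that $q*q$ has a
density $f$ with $\Vcal(f)\le1$. Then
\begin{equation}
 \boxed{\int\min\{t,2\}\,q(\mathrm dt)\ge\frac\pi{12},}
 \label{eq:auto}
\end{equation}
with equality only for $q=q_*$.
\end{theorem}
\begin{proof}
Assume that the integral is at most $\pi/12$. We show that $q=q_*$.

\emph{Step 1: rise and fall times.}
Write $f'$ as the difference of two probability measures on $[0,\infty)$,
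adding the same mass to both parts if $\Vcal(f)<1$. Since $f\ge0$, their
quantile coupling gives random variables $0\le T_1\le T_2$ with
\[
 f(t)=\mathbb P(T_1\le t<T_2),\qquad \EE(T_2-T_1)=1 .
\]
Define
\[
 G=\frac12+\int_{T_1}^{T_2}(\min\{t,2\}-1)\dd t,\qquad
 \chi(t)=\frac{1-(1-t)_+^2}{2}.
\]
Subadditivity of $\min\{t,2\}$ gives $\EE G\le\pi/6-1/2<0.024$. Keeping only
the negative part of the integrand gives $G\ge\chi(T_1)$. The integrand is
nondecreasing, so also $G\ge\Phi(T_2-T_1)$, where $\Phi(s)=(s-1)^2/2$ for
$s\le2$ and $\Phi(s)=s-3/2$ for $s\ge2$. We have
$\ee^{-s}\le\ee^{-1}(2-s)+\Phi(s)$, by Taylor's formula on $[0,2]$ and by
comparing derivatives afterwards. Therefore
\begin{equation}
 \kappa:=\EE\chi(T_1)<0.024,\qquad
 \EE\ee^{-T_2}\le\EE\ee^{-(T_2-T_1)}<\ee^{-1}+0.024<0.392 .
 \label{eq:apriori}
\end{equation}

Let $A(p)=\EE\ee^{-pT_1}$ and $B(p)=\EE\ee^{-pT_2}$. On the line
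$p=1+\mathrm i\omega$ we claim that
\begin{equation}
 |1-A|\le\kappa(|p|+1),\qquad
 \Real(1-A)\le\kappa\left(2+\tfrac34|\omega|\right).
 \label{eq:A}
\end{equation}
For the first bound, $|1-\ee^{-pt}|$ is at most both $|p|(1-\ee^{-t})$ and
$1+\ee^{-t}$. Hence, for $t>0$,
\[
 \frac{|1-\ee^{-pt}|}{\chi(t)}\le|p|+(1+\ee^{-t})
 \left[\frac1{\chi(t)}-\frac1{1-\ee^{-t}}\right]_+ .
\]
For $t\le1$ the bracket is at most $1/2$, because
$1/\chi=1/t+1/(2-t)$ and $1/(1-\ee^{-t})\ge1/t+1/2$. For $t\ge1$ the last
term is $(1+x)(1-2x)/(1-x)\le1$, with $x=\ee^{-t}$. For the second bound,
write
\[
 \Real(1-\ee^{-pt})=(1-\ee^{-t})+\ee^{-t}(1-\cos\omega t)
\]
and use $1-\ee^{-t}\le2\chi(t)$, $t\ee^{-t}\le\chi(t)$, and
$1-\cos x\le\frac34|x|$. Taking expectations proves \eqref{eq:A}.

\emph{Step 2: expansion of the square root.}
Let $Q$ be the Laplace transform of $q$. Using principal roots, put
\[
 X=(1-B)^{1/2},\qquad Y=p^{1/2}Q .
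\]
Then $Y^2=A-B$ and $X^2-Y^2=1-A$. This gives the exact identity
\begin{equation}
 Y=X-\frac{1-A}{2X}-\frac{(X-Y)^2}{2X}.
 \label{eq:root}
\end{equation}
The function $R(t)=\int(t-s)_+\,q(\mathrm ds)$ has transform $p^{-5/2}Y$.
Multiply \eqref{eq:root} by $p^{-5/2}$ and invert on $\Real p=1$ at time
$t_*$. All three integrals converge absolutely. We write the result as
$R(t_*)=I_1-I_2-I_3$.

The binomial series shows that $1-X$ is the transform of a nonnegative
measure $\nu$. It also shows that $1/X-1$ is the transform of a nonnegative
measure. The inverse transform of $p^{-5/2}$ is
$t^{3/2}/\Gamma(5/2)$, which equals $\pi/6$ at $t_*$. The inverse transform
of $p^{-5/2}(1-A)$ is nonnegative. Consequently
\begin{align}
 I_1&=\frac\pi6-\frac\pi6\int(1-t/t_*)_+^{3/2}\,\nu(\mathrm dt),
 \label{eq:I1}\\
 I_2&\ge\frac12\,\EE\,\frac\pi6\left[1-(1-T_1/t_*)_+^{3/2}\right]
 \ge\frac\kappa2 .
 \label{eq:I2}
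\end{align}
To check the last inequality, consider
$\frac\pi6[1-(1-t/t_*)_+^{3/2}]-\chi(t)$. It vanishes at zero. Its derivative
$(1-t/t_*)_+^{1/2}-(1-t)_+$ is nonnegative up to $t=2-4/\pi$ and nonpositive
afterwards. Its final value is $\pi/6-1/2>0$.

\emph{Step 3: the remainder.}
We show that $|I_3|\le0.47\kappa$. If $\kappa=0$, then $A=1$. Since $X$ and
$Y$ are positive at $p=1$, this gives $Y=X$ and $I_3=0$. Otherwise put
$\omega_0=11/(15\kappa)>30$. By conjugate symmetry,
\begin{equation}
 |I_3|\le\frac{\ee^{t_*}}\pi\int_0^\infty
 |p|^{-5/2}\frac{|X-Y|^2}{2|X|}\dd\omega .
 \label{eq:I3}
\end{equation}
On the whole line, \eqref{eq:apriori} gives $\Real X^2\ge0.6$ and
$|X|^2,|Y|^2\le1.4$.

For $0\le\omega\le\omega_0$, the estimates \eqref{eq:apriori} and
\eqref{eq:A} give $\Real Y^2>0.55(1-\omega/\omega_0)$. Thus $\Real Y$ cannot
vanish on this segment, and it is positive because $Y(1)>0$. Since
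$(\Real Y)^2\ge\Real Y^2$, and likewise for $X$,
\[
 \frac1{|X+Y|^2}\le
 \frac1{0.55\,(1+\sqrt{1-\omega/\omega_0})^2}
 \le\frac1{0.55}\cdot\frac{1+3\omega/\omega_0}{4}.
\]
The second step is convexity in $\omega$. Now use $X-Y=(1-A)/(X+Y)$,
$(|p|+1)^2\le|p|^2+3|p|$, and $1/(2\sqrt{0.6}\cdot0.55)<1.18$. As
$|p|\ge\max\{1,\omega\}$, this segment contributes at most
\begin{align*}
 1.18\,\kappa^2\int_0^{\omega_0}
 \left(|p|^{-1/2}+3|p|^{-3/2}\right)\frac{1+3\omega/\omega_0}4\dd\omega
 &\le1.18\,\kappa^2\left(\sqrt{\omega_0}+\frac94+\frac9{2\sqrt{\omega_0}}\right)\\
 &\le1.18\,\kappa^{3/2}\left(0.857+3.1\sqrt\kappa\right)<1.6\,\kappa^{3/2}
\end{align*}
to the integral in \eqref{eq:I3}. Here we used $\sqrt\kappa<0.155$.

For $\omega\ge\omega_0$ no choice of branch is needed, because
\[
 \frac{(|X|+|Y|)^2}{2|X|}\le
 \frac{(\sqrt{0.6}+\sqrt{1.4})^2}{2\sqrt{0.6}}<2.5 .
\]
This part contributes at most
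$2.5\cdot\frac23\,\omega_0^{-3/2}<2.7\,\kappa^{3/2}$. Since
$\ee^{\pi/4}/\pi<0.7$, we obtain
$|I_3|\le0.7\cdot4.3\cdot0.155\,\kappa<0.47\kappa$.

\emph{Step 4: conclusion.}
Combining this with \eqref{eq:I1} and \eqref{eq:I2},
\[
 \frac\pi{12}\ge\int\min\{t,t_*\}\,q(\mathrm dt)=t_*-R(t_*)
 \ge\frac\pi{12}+0.03\kappa+\frac\pi6\int(1-t/t_*)_+^{3/2}\,\nu(\mathrm dt).
\]
Hence $\kappa=0$ and $\nu([0,t_*))=0$. Then $Q=p^{-1/2}X$, so $q$ has density
$(\pi t)^{-1/2}$ on $[0,t_*)$. This already has mass one, and $q=q_*$.
\end{proof}

\section{A lower bound for every monotone linear controller}
\label{sec:lower}

Two problems can be treated together. For $\rho\in\{0,1\}$, consider the
condition
\begin{equation}
 \ee^{\rho t}z(t)\ \text{is nonincreasing on }[0,\infty).
 \label{eq:rho}
\end{equation}
For $\rho=0$ this is monotonicity at delay $L$. For $\rho=1$ and
$H=1/(1+p)$, the plant equation gives $v=-z'-z$. Then \eqref{eq:rho} is the
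condition $v\ge0$ required for MIACE attainment. Define
\[
 \Lambda_\rho(t)=\int_0^t\ee^{\rho s}\dd s,\qquad\text{so that}\qquad
 \Lambda_0(t)=t,\quad\Lambda_1(t)=\ee^t-1 .
\]

\begin{proposition}[Lower bound on the excess area]
\label{prop:lower}
Assume the hypotheses of Lemma~\ref{lem:echo} and \eqref{eq:rho}. For every
$0<\eta\le\varepsilon$ and every integer $n\ge1$,
\begin{equation}
 \boxed{m\ge\sqrt{\frac{\pi\eta\,\Lambda_\rho(L-\eta)}{3(1+2/n)}}
 -\eta\left(\frac n2+2\ee^{\rho L}\right).}
 \label{eq:lower}
\end{equation}
\end{proposition}
\begin{proof}
Put $u=u_{n\eta}$. This density is the convolution of $u_\eta$ with a
probability measure, and $\Vcal(u)=1/(n\eta)$. Write
\[
 (q*u)*(q*u)=q*q_\ell*u*u+q*(q-q_\ell)*u*u .
\]
By \eqref{eq:reserve}, the value of $\Vcal$ on this function is at most
\[
 M:=\frac\theta\eta\left(1+\frac2n\right).
\]
Let $\bar q$ be the image of $q*u$ under $t\mapsto Mt$. Then
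$\Vcal(\bar q*\bar q)\le1$. For $K\ge2$, Theorem~\ref{thm:auto} gives
\[
 J_K:=\int\min\{t,K\}\,\bar q(\mathrm dt)\ge\frac\pi{12}.
\]
Convolution with $u$ increases a truncated mean by at most $n\eta/2$, so
\[
 \int_0^{K/M}z\dd t\ge\frac{J_K}M-\frac{n\eta}2 .
\]
Condition \eqref{eq:rho} gives $z(t)\ge\theta\ee^{\rho(\ell-t)}$ for
$t<\ell$. Since $\theta/M\le\eta$,
\[
 \int_{K/M}^\infty z\dd t\ge\theta\Lambda_\rho(\ell)-K\eta\ee^{\rho L}.
\]
Adding the two estimates and applying the arithmetic--geometric mean
inequality,
\begin{equation}
 m+\eta\left(\frac n2+K\ee^{\rho L}\right)
 \ge\frac{J_K}M+\theta\Lambda_\rho(\ell)
 \ge2\sqrt{\frac{J_K\,\eta\,\Lambda_\rho(\ell)}{1+2/n}} .
 \label{eq:chain}
\end{equation}
The choice $K=2$ proves \eqref{eq:lower}.
\end{proof}

\section{An internal-model filter that covers every echo}
\label{sec:construction}

For a chosen transfer function $Q$ with $Q(0)=1$, take the internal-model
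controller
\begin{equation}
 F=\frac QH,\qquad C=\frac F{1-P_LF}.
 \label{eq:imc}
\end{equation}
Let $q$ and $z$ be the impulse response and step error of $Q$. In the
calculations with \eqref{eq:imc}, products and powers of kernels mean
convolutions. Let $b=\mathbf 1_{[\delta,L)}$, and let $D=b'$ be the measure
with transform $\ee^{-\delta p}-\ee^{-Lp}$. Substitution in \eqref{eq:Q}
gives
\begin{equation}
 q_\delta=q(1+Dq)^{-1},\qquad z_\delta=z+b\,q\,q_\delta .
 \label{eq:perturbed}
\end{equation}
The filter will have three parts. A fast pulse of width $h$ carries almost
the whole step. A second pulse, one delay later, covers the first echo. A
small tail covers all remaining echoes.

\begin{proposition}[An asymptotically optimal filter]
\label{prop:upper}
Let $\rho=0$ with any cascade $H$, or let $\rho=1$ with $H=1/(1+p)$. Fix
$L,\gamma>0$ and put $c=\pi/(12\Lambda_\rho(L))$. There is $h_0>0$ such that,
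for $0<h\le h_0$, some controller \eqref{eq:imc} is stabilizing and monotone
on $[L-ch^2,L]$. Its excess $m(h)$ is continuous in $h$ and satisfies
\[
 0<m(h)\le\left(\frac\pi6+\gamma\right)h .
\]
For $\rho=1$, also $v\ge0$ at every delay in the interval. For $\rho=0$, the
ratio $h_0/L$ depends only on $\gamma$.
\end{proposition}
\begin{proof}
\emph{Step 1: norms.}
Put $\Omega(t)=\ee^{-(\rho+1)t}(1+t)^{-2}$ for $t\ge0$. For causal functions
$f$ and measures $\nu$ define
\[
 |f|_\Omega=\operatorname*{ess\,sup}_{t\ge0}\frac{|f(t)|}{\Omega(t)},
 \qquad \|\nu\|_\Omega=\bigl|\,|\nu|*\Omega\,\bigr|_\Omega .
\]
The second norm is submultiplicative, and
$|\nu*f|_\Omega\le\|\nu\|_\Omega|f|_\Omega$. Since
$\Omega*\Omega=O(\Omega)$, we have $\|f\|_\Omega=O(|f|_\Omega)$. For measures
on a fixed bounded interval, $\|\nu\|_\Omega=O(\|\nu\|_\tv)$. A measure with
finite norm has a finite exponential moment.

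\emph{Step 2: the filter.}
Mollifying $q_*$ gives a smooth probability density $\varphi$, compactly
supported in some interval $(0,R)$, with mean at most $\pi/12+\gamma/4$.
The function $f=\varphi*\varphi$ satisfies $\int(f')_+=\Vcal(f)\le1$. Choose
a smooth compactly supported $\psi\ge0$ with
\[
 \psi>(f')_+\ \text{on }[-1,2R],\qquad\int\psi\le1+\gamma/4 .
\]
Let $K$ be the constant of Step~4, which depends only on $\varphi$, $\psi$,
$L$ and $\rho$. Choose $\gamma_1>0$ and a smooth $g\ge0$ that vanishes near
zero, equals $\gamma_1\Omega$ for large $t$, and satisfies
\[
 g\ge\gamma_1\Omega\ \text{on }[L/2,\infty),\qquad
 g\ge K+\gamma_1\Omega\ \text{near }2L,\qquad
 \int\Lambda_\rho(t)g(t)\dd t\le\gamma/4 .
\]
This is possible by taking $\gamma_1$ and the neighborhood of $2L$ small.
None of these choices depends on $h$.

With $\varphi_h(t)=\varphi(t/h)/h$, define
\begin{equation}
 v_0(t)=k\varphi_h(t)+c\,\psi\!\left(\frac{t-L}h\right)+h\,g(t),
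 \label{eq:filter}
\end{equation}
where $k$ is fixed by $\int\ee^{\rho t}v_0(t)\dd t=1$. For small $h$ we have
$0<k\le1$ and $k=1-O(h)$. For $t\ge0$ set
\[
 z(t)=\int_t^\infty\ee^{\rho(s-t)}v_0(s)\dd s,\qquad q=-z'=v_0+\rho z .
\]
Then $q$ is a probability density. Its mean is continuous in $h$ and equals
\[
 m(h)=\int\Lambda_\rho(t)v_0(t)\dd t
 \le h\left[\frac\pi{12}+\frac\gamma4
 +\frac\pi{12}\left(1+\frac\gamma4\right)+\frac\gamma4\right]+O(h^2).
\]
This is at most $(\pi/6+\gamma)h$ for small $h$.

\emph{Step 3: expansion of the perturbed loop.}
All estimates below are uniform in $\delta\in[L-ch^2,L]$. Split
$q=q_0+q_1+q_2$, where the numerical subscripts label pieces of $q$ and
\[
 q_0(t)=k\varphi_h(t)+\rho k\int_t^\infty\ee^{\rho(s-t)}\varphi_h(s)\dd s,
 \qquad q_1(t)=c\,\psi\!\left(\frac{t-L}h\right).
\]
The piece $q_0$ is supported in $[0,Rh]$, and $q_0-\varphi_h$ is uniformly
bounded. Put $D_\rho=D+\rho b$. Then
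\begin{equation}
 \begin{aligned}
 |q_0|_\Omega&=O(h^{-1}),&|q_1|_\Omega&=O(1),&|q_2|_\Omega&=O(h),\\
 \|D_\rho q_0\|_\Omega&=O(h),&\|D_\rho q_1\|_\Omega&=O(h^2),&
 \|D_\rho q_2\|_\Omega&=O(h),
 \end{aligned}
 \label{eq:sizes}
\end{equation}
and the second row also holds with $D$ in place of $D_\rho$. The bound on
$|q_2|_\Omega$ follows from $\int q_1=O(h)$ and
$\int_t^\infty\ee^{\rho(s-t)}\Omega(s)\dd s\le\Omega(t)$. The first two
entries of the second row follow from $Dq_i=bq_i'$, together with
$\|b\|_1\le ch^2$, $\|q_0'\|_\tv=O(1/h)$ and $\|q_1'\|_\tv=O(1)$. The last
entry uses only $\|D_\rho\|_\Omega=O(1)$.

In particular $\|Dq\|_\Omega=O(h)$, so the Neumann series for
$(1+Dq)^{-1}$ converges. Put $\tilde v=q_\delta-\rho z_\delta$. By
\eqref{eq:perturbed},
\[
 \tilde v=v_0-D_\rho q\,q_\delta
 =v_0-D_\rho q^2+D_\rho Dq^3-D_\rho D^2q^4(1+Dq)^{-1}.
\]
In each term, apply $|\cdot|_\Omega$ to one factor $q$ or $q_i$, and pair
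each other such factor with a copy of $D$ or $D_\rho$. By \eqref{eq:sizes},
the last term is $O(h^2)$ in $|\cdot|_\Omega$. So is every cubic term other
than $D_\rho Dq_0^3$, and every quadratic term other than $D_\rho q_0^2$ and
$2D_\rho q_0q_1$. Hence
\begin{equation}
 \tilde v=k\varphi_h+\left[q_1-D_\rho q_0^2\right]
 +\left[hg+D_\rho Dq_0^3-2D_\rho q_0q_1+r_h\right],
 \label{eq:brackets}
\end{equation}
where $|r_h|_\Omega=O(h^2)$ and $r_h$ vanishes before time $\delta$.

\emph{Step 4: signs.}
For small $h$, the first echo $D_\rho q_0^2$ is supported in
$[L-h,L+2Rh]$. The functions
$D_\rho(q_0+\varphi_h)(q_0-\varphi_h)$ and $\rho b\varphi_h^2$ are uniformly
$O(h)$. Taylor's formula therefore gives
\[
 (D_\rho q_0^2)(t)
 =\frac1h\left[f\!\left(\frac{t-\delta}h\right)-f\!\left(\frac{t-L}h\right)\right]+O(h)
 \le c\,(f')_+\!\left(\frac{t-L}h\right)+O(h).
\]
The strict inequality imposed on $\psi$ makes the first bracket of
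\eqref{eq:brackets} nonnegative for small $h$.

The function $D_\rho Dq_0^3-2D_\rho q_0q_1$ is supported within $O(h)$ of
$2L$, and its absolute value is at most $Kh$ for some $K$. The tail $g$
enters this function only through the factor $k\in(0,1]$. Thus $K$ can be
chosen independently of $g$, as Step~2 requires. The conditions on $g$ now
make the second bracket nonnegative for small $h$.

We have proved $\tilde v\ge0$. Therefore
$(\ee^{\rho t}z_\delta)'=-\ee^{\rho t}\tilde v\le0$. Since
$|z_\delta|_\Omega<\infty$, the function $\ee^{\rho t}z_\delta(t)$ tends to
zero. It follows that $z_\delta\ge0$ and
$q_\delta=\tilde v+\rho z_\delta\ge0$. The mass of $q_\delta$ is one because
$D$ has total mass zero. For $\rho=1$ and $H=1/(1+p)$, the function
$\tilde v$ is the centered command.

\emph{Step 5: stability and scaling.}
For $\rho=0$, the function $q=v_0$ is smooth, vanishes near zero, and has
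derivatives $O(\Omega)$. Hence $F=Q/H$ has an exponentially decaying impulse
response. For $\rho=1$ we have $F=1+p\widehat v_0$, whose impulse response is
a unit mass plus $v_0'$. In both cases $C/(1+CP_\delta)$ is $F$ followed by
$(1+Dq)^{-1}$, so it has a finite exponential moment. The other three
closed-loop maps are obtained from it and the stable plant by sums and
products. Finally, for $\rho=0$ the choice of $q$ does not involve $H$. It
can be made for $L=1$ and then rescaled in time.
\end{proof}

\section{The square-root law and the optimal transient}
\label{sec:law}

\subsection{The least error area}

For the plant \eqref{eq:plant}, let $\Ecal(L,\varepsilon)$ be the infimum of
$A_e-L$ over all stabilizing linear controllers that are monotone on
$[L-\varepsilon,L]$. By Lemma~\ref{lem:echo}, this area is the same at every
delay in the interval.

\begin{theorem}[Square-root law for monotone tracking]
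\label{thm:law}
There is an absolute constant $c_0$ such that, for every cascade and all
$0<\varepsilon\le L$,
\begin{equation}
 \tfrac18\sqrt{\varepsilon L}\le\Ecal(L,\varepsilon)\le c_0\sqrt{\varepsilon L}.
 \label{eq:order}
\end{equation}
As $\varepsilon/L\to0$, uniformly over cascades,
\begin{equation}
 \boxed{\Ecal(L,\varepsilon)=(1+o(1))\sqrt{\frac{\pi\varepsilon L}3}.}
 \label{eq:law}
\end{equation}
Consider any family of such controllers whose excess area is
$(1+o(1))\sqrt{\pi\varepsilon L/3}$. Its step responses satisfy
\begin{equation}
 \boxed{y(\delta+sT)\longrightarrow\min\{\sqrt s,1\},\qquad
 T=\tfrac12\sqrt{3\pi\varepsilon L},}
 \label{eq:profile}
\end{equation}
uniformly in $s\ge0$ and $\delta\in[L-\varepsilon,L]$.
\end{theorem}
\begin{proof}
For the lower bound in \eqref{eq:law}, use Proposition~\ref{prop:lower} with
$\rho=0$, $\eta=\varepsilon$ and $n=\lceil(L/\varepsilon)^{1/4}\rceil$. For
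the upper bound, use Proposition~\ref{prop:upper} with
$h=\sqrt{12\varepsilon L/\pi}$. Then $\pi h/6=\sqrt{\pi\varepsilon L/3}$, and
$\gamma$ is arbitrary.

For the lower bound in \eqref{eq:order}, take
$\eta=\min\{\varepsilon,L/2\}$ and $s_0=\sqrt{\eta L/2}\ge\eta$. Since
$m\ge\theta\ell\ge\theta L/2$, the estimate \eqref{eq:reserve} gives
$4m^2+3s_0m\ge s_0^2$. Thus $m\ge s_0/4\ge\sqrt{\varepsilon L}/8$.

The upper bound in \eqref{eq:order} is already proved for small
$\varepsilon/L$. For the remaining values it suffices to find a stabilizing
controller that is monotone on $[0,L]$ and has $A_e=8L$. We use a positive
resolvent, as in \citet{Tomov2026}. Put $\lambda=1/(2L)$,
$G=(1+Lp/N)^{-N}$ and $C=\lambda G/(4pH)$. Then
\[
 Q_\delta=\frac{\lambda G}{4(p+\lambda)(1-\widehat k)},\qquad
 \widehat k(p)=\lambda\,\frac{1-G(p)\ee^{-\delta p}/4}{p+\lambda}.
\]
Because $G(-\lambda)\ee^{\lambda\delta}\le2\sqrt\ee<4$, the kernel $k$
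satisfies $0\le k(t)\le\lambda\ee^{-\lambda t}$. Its mass is $3/4$. The
Neumann series is therefore nonnegative and converges with a small
exponential weight. This proves monotonicity and stability. The integral
gain is $\lambda/4$, so $A_e=8L$.

For the profile, rescale time so that $L=1$. Use \eqref{eq:chain} with
$\rho=0$, $K=3$, $\eta=\varepsilon$ and $n=\lceil\varepsilon^{-1/4}\rceil$.
Its left side is $(1+o(1))\sqrt{\pi\varepsilon/3}$, while $J_3\ge\pi/12$.
Hence $J_3\to\pi/12$, and the two middle terms are asymptotically equal:
\[
 \frac{J_3}M\sim\theta\sim\sqrt{\frac{\pi\varepsilon}{12}} .
\]
Since $\pi/12\le J_2\le J_3$, we have
$\bar q((3,\infty))\le J_3-J_2\to0$. Every sequence of the measures $\bar q$
thus has a subsequence converging weakly to a probability measure. The bound
$\Vcal(\bar q*\bar q)\le1$ passes to the limit by lower semicontinuity, and
the limit gives equality in \eqref{eq:auto}. By Theorem~\ref{thm:auto},
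$\bar q\to q_*$.

The smoothing by $u$ moves mass by at most $Mn\varepsilon\to0$ on this
scale, and $t_*/M\sim T$. So $q([0,sT])\to\min\{\sqrt s,1\}$. The convergence
is uniform because the limit is a continuous distribution function. Finally,
$y(\delta+t)=q_\delta([0,t])$, and $\|q_\delta-q\|_\tv\le2\theta\to0$ for all
delays in the interval.
\end{proof}

The usual first-order filter is far from optimal. If $Q=1/(1+ap)$, then
\eqref{eq:reserve} requires
$\varepsilon\le(4a+3\varepsilon)\ee^{-(L-\varepsilon)/a}$. Its excess $a$ is
therefore at least $(L-\varepsilon)/\log(7L/\varepsilon)$, which tends to
zero only logarithmically.

\subsection{Preventing overshoot costs less}

The held-back part of the step is expensive because a monotone response must
keep it for a whole delay. If backward motion is allowed, the output can
leave room for each echo just before it arrives.

\begin{proposition}[Linear cost without overshoot]
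\label{prop:overshoot}
There is an absolute constant $c_1$ with the following property. For every
cascade and all $0<\varepsilon\le L$, some stabilizing linear controller has
$y\le1$ and $A_e\le L+c_1\varepsilon$ at every delay in $[L-\varepsilon,L]$.
\end{proposition}
\begin{proof}
Put $h=K\varepsilon$ with $K\ge1$, and replace the weight in the preceding
construction by
\[
 \Omega(t)=\frac{\ee^{-t/(L+h)}}h\sum_{j\ge0}\frac1{(1+j)^2}\,
 \frac1{1+(t-jL)^2/h^2},\qquad t\ge0 .
\]
In this proof the implied constants are absolute. We have
$\int\Omega=O(1)$. The sequence $(1+j)^{-2}$ and the function $(1+t^2)^{-1}$
dominate their own convolution squares up to constants, so
$\Omega*\Omega=O(\Omega)$. Shifting the index $j$ gives
$\Omega(t-s)=O(\Omega(t))$ for $s\in[L-\varepsilon,L]$. The $i$th derivative
of $\Omega$ is bounded by a constant depending only on $i$, times
$h^{-i}\Omega$. On $[0,2h]$, the function $h\Omega$ lies between two positive
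absolute constants.

With a smooth cutoff, choose $z$ equal to one on $[0,h]$, equal to $h\Omega$
on $[2h,\infty)$, and comparable to $h\Omega$ everywhere. Then $q=-z'$
satisfies $|q|_\Omega=O(1)$ and $|q'|_\Omega=O(1/h)$. Use the controller
\eqref{eq:imc}. Since $Dq=bq'$, we have $\|Dq\|_\Omega=O(1/K)$. For large $K$
the Neumann series converges, and stability follows as before. By
\eqref{eq:perturbed}, $|z_\delta-z|_\Omega=O(\varepsilon)$. A sufficiently
large absolute $K$ therefore gives $z_\delta\ge0$. Finally,
$A_e=\delta+\int z_\delta=L+\int z=L+O(h)$.
\end{proof}

\section{The delay margin of MIACE attainment}
\label{sec:margin}

We now return to the criterion that also charges for the command. Let
$\alpha>\mu+L-1$, so that the bound \eqref{eq:nominal} is attainable at delay
$L$. Define the \emph{monotone delay margin} $\varepsilon_\alpha$ as the
supremum of all $\varepsilon\in(0,L]$ for which some stabilizing linear
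controller attains $\Mcal_\alpha^\star(L)$ at delay $L$ and is monotone on
$[L-\varepsilon,L]$. Put $\varepsilon_\alpha=0$ if there is none. Let $z_H$
be the step error of the uncontrolled cascade $H$. For fixed $H$, it is
$O(t^{N-1}\ee^{-t})$ as $t\to\infty$.

\begin{theorem}[Monotone delay margin of attaining controllers]
\label{thm:margin}
For every cascade, every $L\ge1$ and every $\alpha>\mu+L-1$,
\begin{equation}
 \min\{\varepsilon_\alpha,1\}\le(4\mu+3)\,z_H(L-1).
 \label{eq:fragile}
\end{equation}
For $H=1/(1+p)$ and fixed $L>0$, as $\alpha\downarrow L$,
\begin{equation}
 \boxed{\varepsilon_\alpha=(1+o(1))\,\frac3{\pi(\ee^L-1)}
 \left(\frac{\alpha-L}{1+\alpha}\right)^2.}
 \label{eq:margin}
\end{equation}
This asymptotic margin is achieved by controllers that satisfy $e,v\ge0$ and
$\Mcal_\alpha\le\Mcal_\alpha^\star(L)$ throughout their delay interval.
\end{theorem}
\begin{proof}
Attainment at delay $L$ gives $w\ge1$. The cascade has a nonnegative impulse
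response, so $z\le z_H$ and $m\le\mu$. The function $z$ is continuous because
the command is ordinary. Hence $\theta=z(L-\eta)\le z_H(L-\eta)$. Use
\eqref{eq:reserve} with $\eta=\min\{\varepsilon,1\}$ to obtain
\eqref{eq:fragile}.

For the first-order plant put $a=(\alpha-L)/(1+\alpha)$ and
$\Lambda=\ee^L-1$. Attainment gives $A_e=\alpha(1+L)/(1+\alpha)$, that is,
$m=a$. It also gives \eqref{eq:rho} with $\rho=1$. Fix $\gamma>0$ and
$n>2/\gamma$. If the margin exceeded
$\eta=3(1+\gamma)a^2/(\pi\Lambda)$, then \eqref{eq:lower} would give
\[
 a\ge a\sqrt{\frac{1+\gamma}{1+2/n}}-O(a^2).
\]
This is false for small $a$, which proves the upper bound.

Conversely, apply Proposition~\ref{prop:upper} with $\rho=1$. By continuity,
every sufficiently small $a$ equals $m(h)$ for some $h\le h_0$, and then
$h\ge a/(\pi/6+\gamma)$. The controller has $e,v\ge0$ on an interval of length
\[
 ch^2\ge\frac{\pi a^2}{12\Lambda(\pi/6+\gamma)^2}.
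\]
As $\gamma\downarrow0$, the right side tends to $3a^2/(\pi\Lambda)$. By
Lemma~\ref{lem:echo} and \eqref{eq:nominal}, the areas are
\[
 A_e=L+a,\qquad A_u=1-a-(L-\delta).
\]
At $\delta=L$ they satisfy $A_e=\alpha A_u$, so the bound is attained. A
shorter delay only reduces $A_u$.
\end{proof}

The bound \eqref{eq:fragile} does not depend on the weight. Charging more for
the command cannot make linear attainment robust at a long delay. The
condition $v\ge0$ forces the error to decay at least as fast as in open loop,
so almost none of the step remains when the echo arrives.

\section{Hysteresis: exact attainment on the whole delay interval}
\label{sec:hysteresis}

A linear controller reacts to every difference between plant and model. A
nonlinear controller can ignore the differences that some admissible delay
would explain. We allow a more general experiment in this section:
\[
 x=Hw,\qquad y(t)=x(t-\delta(t))+d(t),\qquad e=r-y,\qquad \xi=r-d .
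\]
The reference $r$, the output disturbance $d$ and the delay
$\delta(t)\in[L-\varepsilon,L]$ are right-continuous with left limits. The
plant starts from rest, and the controller measures only $e$.

Choose a stable proper rational filter $F$ such that the impulse response $q$
of $HF$ is a probability density, with mean $m$ and step error $z$. The
controller keeps an estimate $\widehat\xi$ and applies
\begin{equation}
 w=F\widehat\xi,\qquad\text{so that}\qquad x=q*\widehat\xi .
 \label{eq:hyst}
\end{equation}
Let $x_-(t)$ and $x_+(t)$ be the minimum and maximum of the continuous
function $x$ on $[t-L,t-L+\varepsilon]$. The controller can compute the
interval
\begin{equation}
 I(t)=[\,e(t)+x_-(t),\ e(t)+x_+(t)\,],
 \label{eq:interval}
\end{equation}
which always contains $\xi(t)$. The estimate starts at zero and moves only as
much as is needed to stay in $I(t)$.

To make this precise, first take piecewise constant endpoints. At time zero
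and at each change of the interval, replace $\widehat\xi$ by the nearest point
of the new interval. This is the median of the old value and the two
endpoints. The resulting map from endpoints to $\widehat\xi$ is therefore
$1$-Lipschitz in the supremum norm. On bounded time intervals it extends by
uniform approximation to right-continuous endpoints with left limits. This
extension is the play operator. For $\varepsilon=0$ the interval would be a
point, and the scheme would be ordinary internal model control.

\begin{theorem}[Nominal performance for every delay]
\label{thm:hyst}
The loop \eqref{eq:hyst}--\eqref{eq:interval} has a unique solution for all
time, and $\sup|\widehat\xi|\le\sup|\xi|$. If $\xi$ has bounded variation,
counting its initial jump, then
\begin{equation}
 \boxed{\int_0^\infty|e|\dd t\le(L+m)\,\|\xi'\|_\tv.}
 \label{eq:gain}
\end{equation}
If $\xi$ is nondecreasing on the real line, then $x$ is nondecreasing and
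$e\ge0$. If $\xi$ is a unit step at time zero, then $\widehat\xi=\xi$.
\end{theorem}
\begin{proof}
The endpoints of $I(t)$ are $\xi(t)-x(t-\delta(t))+x_\pm(t)$. Suppose the
past is fixed. On a further time interval of length $T$, the endpoints depend
on $\widehat\xi$ with Lipschitz constant at most $2\int_0^Tq$. For a fixed
small $T$ this is below one. Repeated use of the contraction principle gives
existence and uniqueness.

Suppose first that $\xi$ and the endpoints are piecewise constant, and index
their successive values by $j$. Since $\xi_j\in I_j$, the value
$\widehat\xi_j$ lies between $\widehat\xi_{j-1}$ and $\xi_j$. This proves the
supremum bound. It also gives
\[
 |\widehat\xi_j-\widehat\xi_{j-1}|+|\xi_j-\widehat\xi_j|
 \le|\xi_{j-1}-\widehat\xi_{j-1}|+|\xi_j-\xi_{j-1}| .
\]
Summation yields $\|\widehat\xi'\|_\tv\le\|\xi'\|_\tv$. If $\xi$ is
nondecreasing, induction gives
$\widehat\xi_{j-1}\le\widehat\xi_j\le\xi_j$.

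In general, sample $\xi$ and the two endpoints on common partitions that
approximate all three uniformly on a bounded interval. Sampling preserves
$\xi\in I$ and does not increase variation. The three conclusions pass to the
limit, the variation bound by lower semicontinuity.

For nondecreasing $\xi$, it follows that $x=q*\widehat\xi$ is nondecreasing
and $x(t-\delta(t))\le\widehat\xi(t)\le\xi(t)$. Hence $e\ge0$. For a unit step,
$I(0)=\{1\}$. Thus $\widehat\xi(0)=1$, and the estimate stays there.

It remains to prove \eqref{eq:gain}. Since $\widehat\xi(t)\in I(t)$ and $x$ is
continuous, $e(t)=\widehat\xi(t)-x(t-\delta_t)$ for some
$\delta_t\in[L-\varepsilon,L]$. Extend $z$ by one to negative times. It is
nonincreasing, so
\[
 |e(t)|=\left|\int_{[0,t]}z(t-\delta_t-s)\,\widehat\xi'(\mathrm ds)\right|
 \le\int_{[0,t]}z(t-L-s)\,|\widehat\xi'|(\mathrm ds).
\]
The integral of $z(t-L-s)$ over $t\ge s$ is $L+m$. Tonelli's theorem
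completes the proof.
\end{proof}

\begin{corollary}[Exact minimax MIACE]
\label{cor:minimax}
Consider a unit step, no disturbance, and constant delays in
$[L-\varepsilon,L]$, where $\varepsilon=L$ is allowed.
\begin{enumerate}
\item[(i)] For every $\gamma>0$, the filter $F=1/[H(1+\gamma p/N)^N]$ gives
monotone outputs with $A_e\le L+\gamma$ at all these delays.
\item[(ii)] Let $\alpha>\mu+L-1$ and $a=1-(\mu+L)/(1+\alpha)$. The filter
$F=(1+p)/(1+ap)$ gives monotone outputs at all these delays, and
\[
 \boxed{\max_{\delta\in[L-\varepsilon,L]}\Mcal_\alpha
 =(\mu+L)\sqrt{\frac\alpha{1+\alpha}}.}
\]
No causal controller with ordinary commands and settling responses has a
smaller worst-case value.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases $HF$ is a cascade of positive lags, and $\widehat\xi$ is the
unit step. Part (i) follows from $m=\gamma$. The filter in (ii) is the nominal
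attaining filter of \citet{Tomov2026}. It gives
$v=(1/a-1)\ee^{-t/a}\ge0$ at every delay. Hence
\[
 A_u=\frac{\mu+L}{1+\alpha},\qquad A_e=\alpha A_u-(L-\delta).
\]
The worst case is $\delta=L$, where the value is $\Mcal_\alpha^\star(L)$. By
\eqref{eq:nominal}, no controller does better even at that single delay.
\end{proof}

\section{Interpretation and scope}
\label{sec:scope}

The results separate three requirements that have the same cost when the
delay is known. A linear controller can prevent overshoot with an excess
error area $O(\varepsilon)$. It can prevent all backward motion only with an
excess of order $\sqrt{\varepsilon L}$. A controller with hysteresis can
prevent all backward motion with an arbitrarily small excess. By
Theorem~\ref{thm:hyst}, the last controller remains a true feedback law: it
bounds the error area for every unmeasured output disturbance of bounded
variation.

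The lower bounds concern error feedback. They apply to PI and PID controllers
acting on the error, to Smith predictors, and to every other linear
time-invariant law of that form. A reference prefilter can reshape the
setpoint response. The bounds then apply to the recovery from an output step
disturbance, which the prefilter does not affect.

The lags and the gain are assumed to be known exactly, and no amplitude or
rate limit is imposed. The filters of Proposition~\ref{prop:upper} are not
rational, and we do not estimate the order needed to approximate them. For a
fixed ratio $\varepsilon/L$, the optimal excess is determined only up to
absolute constants. For two or more lags we give only the upper bound
\eqref{eq:fragile} on the MIACE margin. The minimax problem with
$\alpha\le\mu+L-1$ is not treated.

\section{Conclusion}

An uncertain delay imposes a sharp limit on monotone tracking by linear error
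feedback. For every known cascade of stable real lags, the least excess error
area is asymptotic to $\sqrt{\pi\varepsilon L/3}$ as $\varepsilon/L\to0$, and
the optimal transient is a square-root rise. The echo identity reduces the
problem to an inequality for convolution squares, whose unique extremal is a
truncated $t^{-1/2}$ density. The same inequality gives the monotone delay
margin of MIACE attainment for a first-order plant near its weight threshold.
Whenever the MIACE bound is attainable at the longest delay, one hysteresis
element achieves it as a worst-case value and keeps the output monotone at
every shorter delay.

\end{document}
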